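\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Dm}{D_{\mathrm{mat}}}
\newcommand{\Price}{\operatorname{Price}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{The Exact Price of Universality in Sequential Changepoint Detection of Quantum Observables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much detection delay is lost when a quantum measurement device does not know which observables a changepoint detector is monitoring. The device may measure each system adaptively, and false alarms are controlled at every horizon, as they are by e-detectors. For weak changes, the smallest achievable worst-case ratio to the delay of the matched measurement is exactly $\max\{2,1+2\|\Gamma\|\}$, where $\Gamma$ is an explicit graph Laplacian built from the spectrum of the post-change state. This price is $2$ for pure states and lies between $r+1$ and $2r-1$ for states of rank $r\ge2$, whatever the number of qubits. One scheme attains it at all states, whereas Clifford shadows pay an infinite price at almost every pure state. For changes of arbitrary size, we find the worst-case price up to an absolute constant. The proof also gives, for every full-rank state, a closed form for the largest fraction of the quantum Fisher information that one measurement can retain in all directions.
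\end{abstract}

\section{Introduction}

\subsection{Motivation}
Zecchin, Simeone and Ramdas \cite{ZSR} proposed an architecture for quantum changepoint detection with two separate parties. A \emph{device} measures a stream of quantum systems. A \emph{detector} reads the classical record and raises an alarm once the mean of a monitored observable appears to have become positive. The device is \emph{universal}: it is never told the observables. Their scheme, eSCD, combines classical shadows \cite{HKP} with e-detectors \cite{SRR}. In their simulations with a single observable, it is slower than the \emph{matched} scheme, which measures that observable directly.

Part of this gap may be due to classical shadows, and part to universality itself. The architecture allows the device to adapt, so the device can learn the state that it is receiving. We therefore ask:
\begin{quote}
\emph{How close to the matched delay can one device come for all observables at once, and what should it measure?}
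\end{quote}

For weak changes the answer has a closed form. Let the post-change state $\rho$ have nonzero eigenvalues $p_1\ge\dots\ge p_r$, and define the $r\times r$ matrix
\begin{align}\label{eq:Gamma}
\Gamma_{ii}=\sum_{j\ne i}\frac{p_j}{p_i+p_j},\qquad
\Gamma_{ij}=-\frac{\sqrt{p_ip_j}}{p_i+p_j}\quad(i\neq j).
\end{align}
Write $\|\cdot\|$ for the operator norm. We prove that the optimal worst-case ratio of delays is
\begin{align}\label{eq:Pi}
\Pi(\rho)=\max\{2,K\},\qquad\text{where}\quad K=1+2\|\Gamma\|.
\end{align}

\subsection{Related Work}
Limits on quantum changepoint detection are known when the pre-change state is given and joint measurements are allowed \cite{FHC,Groot}. The cost of learning a good measurement for a known null set is studied in \cite{Learn}. In all these works the device knows the null hypothesis. Once an observable is measured directly, the problem becomes the detection of a change in a bounded mean, whose optimal delay is given in \cite{RR}. For the related bandit problem, direct measurement is asymptotically optimal among single-copy strategies \cite{Ng}. The analysis in \cite{ZSR} compares eSCD with the best linear bet on the same shadows, and gives no lower bound over devices.

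The closest mathematical results concern the fraction of the quantum Fisher information that a measurement retains in its worst direction. At a full-rank state in dimension $N$, the Gill--Massar inequality \cite{GM} bounds this fraction by $1/(N+1)$. Fisher-symmetric measurements attain the bound for qubits and at the maximally mixed state, and attain $1/2$ in the pure-state model \cite{LFGKC,ZH}. According to \cite{LFGKC}, they do not exist at other full-rank states. Saini et al.\ \cite{Saini} express the fraction for a \emph{given} measurement as the least eigenvalue of a frame operator. They mention its optimization over measurements but do not carry it out. Sharp values for fixed designs at pure states appear in \cite{LL,YXZ}. Chen, Gong and Zhou \cite{CGZ} characterize, up to constants, the cost of estimating an observable that is revealed after measurement, through an optimization over Fisher matrices. Proposition~\ref{prop:fisher} below shows that the optimal fraction is $1/K$ for every spectrum.

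Several of our tools are borrowed. These include two-stage adaptive measurement \cite{GM}, state-weighted dual frames \cite{DP}, random-phase states \cite{NKM}, and two-level measurements in an estimated eigenbasis \cite{FO}. The factorization \eqref{eq:cauchy} is the classical Takenaka--Malmquist expansion of the Cauchy kernel. Our lower bounds use a change of measure as in \cite{Lai}, an average over scales of the kind used in online bidding \cite{CKNY}, and a level-set argument from \cite{Talenti,NT}.

\subsection{Contributions}
\begin{itemize}
\item \textbf{An optimal measurement at every state:} We construct an explicit measurement that retains a fraction $1/K$ of the quantum Fisher information in all directions within the support of $\rho$. A weighted Gill--Massar inequality shows that no measurement does better (Proposition~\ref{prop:fisher}).
\item \textbf{Layered changepoint e-detection (eLCD):} We give one scheme that pays at most $\Pi(\rho)$ at every $\rho$. Its device knows neither the observables nor $\rho$ (Theorems~\ref{th:fa} and~\ref{th:eff}).
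\item \textbf{A matching converse:} No adaptive device, combined with any detector, pays less than $\Pi(\rho)$ at any state (Theorem~\ref{th:conv}). Clifford shadows pay an infinite price at almost every pure state (Proposition~\ref{prop:fixed}).
\item \textbf{Changes of any size:} If the extreme eigenvalues of the observable have magnitudes in ratio $\kappa>1$, the worst-case price over states of rank at most $r$, for $r\ge2$, is of order $r\log(2+\kappa)$ (Theorem~\ref{th:global}).
\end{itemize}

Section~\ref{sec:def} defines the price, Section~\ref{sec:scheme} presents eLCD and its guarantees, and Section~\ref{sec:ex} works out examples. The proofs are in the appendices.

\section{Problem Definition}\label{sec:def}

\subsection{Sequential Changepoint Detection}

\emph{1) Changepoint Model:} Independent $d$-qubit systems arrive at times $t=1,2,\dots$. Hermitian matrices $O_1,\dots,O_n$ define the pre-change set
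\[
\mathcal S_0=\{\sigma:\ \langle O_i\rangle_\sigma=\Tr(\sigma O_i)\le0\ \text{for all } i\},
\]
which we assume to be nonempty. The systems are in an unknown state $\sigma\in\mathcal S_0$ before an unknown time $\nu$. From time $\nu$ on, they are in an unknown state $\rho\notin\mathcal S_0$. We write $\PP_\sigma$ for the law of the record when $\nu=\infty$, and $\PP_\rho$ when $\nu=1$.

\emph{2) Universal Measurement Device:} At time $t$ the device applies a POVM $\M^t=\{E^t_x\}$ with finitely many outcomes to the current system and records the outcome $X^t$. The POVM is a function of the history $H^{t-1}$, and $H^0$ contains all auxiliary randomness. The policy may depend on the false-alarm level $\alpha$, but not on the observables.

\emph{3) Detection:} The detector knows the observables and chooses a stopping time $T$ of the history. We require
\begin{align}\label{eq:FA}
\PP_\sigma[T\le t]\le\alpha t\qquad\text{for all }t\ge1\text{ and }\sigma\in\mathcal S_0.
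\end{align}
Every e-detector thresholded at $1/\alpha$ satisfies \eqref{eq:FA}, as well as the average run length (ARL) bound $\E_\sigma[T]\ge1/\alpha$ \cite{Ramdas}. Our schemes satisfy both. Our lower bounds use \eqref{eq:FA}. We do not claim them under an ARL bound alone, which permits a false alarm at time one with constant probability.

\emph{4) Performance Measure:} We use Lorden's delay \cite{Lorden},
\[
\tau(\rho)=\sup_{\sigma\in\mathcal S_0,\ \nu\ge1}\ \esssup\ \E_{\sigma,\nu,\rho}\big[(T-\nu+1)_+\,\big|\,H^{\nu-1}\big].
\]
Taking $\nu=1$ shows that $\tau(\rho)\ge\E_\rho[T]$. Throughout, $h=\log(1/\alpha)$.

\subsection{The Price of Universality}
A \emph{scheme} $\mathsf S$ specifies one measurement policy for each $\alpha$, together with a detector satisfying \eqref{eq:FA} for each set of observables. Consider a single observable with $\lambda_{\min}(O)<0<\langle O\rangle_\rho$. Measuring $O$ itself gives the first-order delay $h/\Dm(O,\rho)$ \cite{RR}, where
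\begin{align}\label{eq:Dmat}
\Dm(O,\rho)=\max_{0\le\lambda\le1/|\lambda_{\min}(O)|}\Tr\big(\rho\log(I+\lambda O)\big),
\end{align}
with $0\log0=0$. The slowdown of $\mathsf S$ relative to this benchmark is
\[
R_{\mathsf S}(O,\rho)=\limsup_{\alpha\to0}\frac{\tau(\rho)}{h/\Dm(O,\rho)}.
\]
A change is weak if the post-change mean exceeds the threshold by a small number $\delta$ of standard deviations. Accordingly, let $\mathcal A_B$ be the set of Hermitian $A$ with $\langle A\rangle_\rho=0$, $\langle A^2\rangle_\rho=1$ and $\|A\|\le B$. The \emph{price of universality} paid by $\mathsf S$ at $\rho$ is
\begin{align}\label{eq:price}
\Price_{\mathsf S}(\rho)=\sup_{B<\infty}\ \limsup_{\delta\downarrow0}\ \sup_{A\in\mathcal A_B}R_{\mathsf S}(A+\delta I,\rho).
\end{align}

\section{Optimal Universal Detection via Layered Measurements}\label{sec:scheme}

\subsection{Measurement Policy Based on Layered Measurements}
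Write $\rho=\sum_{i=1}^rp_i\ket i\bra i$ with $p_1\ge\dots\ge p_r>0$. Let $P$ project onto the support of $\rho$, and let $Q=I-P$. For $k,i\in\{1,\dots,r\}$ set
\[
q_{ki}=\frac{2p_k}{p_k+p_i}\prod_{l<k}\frac{p_l-p_i}{p_l+p_i},\qquad z_k=\sum_ip_iq_{ki}.
\]
The number $q_{ki}$ is zero for $i<k$ and nonnegative for $i\ge k$. For each vector $\zeta$ of $r$ cube roots of unity, let $\ket{v_{k,\zeta}}=\sum_i\sqrt{q_{ki}}\,\zeta_i\ket i$. Thus layer $k$ consists of random-phase superpositions that omit the $k-1$ most likely eigenvectors. The \emph{layered measurement} $\M_\rho$ has the effects
\begin{align}\label{eq:layered}
E_{k,\zeta}=\frac{z_k}{3^rKp_k}\ket{v_{k,\zeta}}\bra{v_{k,\zeta}},\qquad
E_i=\Big(1-\frac{1+2\Gamma_{ii}}{K}\Big)\ket i\bra i,\qquad E_\perp=Q.
\end{align}
If eigenvalues are repeated, any eigenbasis may be used.

For a Hermitian direction $\Delta=P\Delta P$ and a POVM $\M=\{E_x\}$, the classical and quantum Fisher informations are
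\[
F_\M(\Delta)=\sum_{x:\,\Tr(E_x\rho)>0}\frac{\Tr(E_x\Delta)^2}{\Tr(E_x\rho)},\qquad
J(\Delta)=\sum_{i,j=1}^r\frac{2|\Delta_{ij}|^2}{p_i+p_j}.
\]

\begin{proposition}\label{prop:fisher}
\emph{(i)} The effects \eqref{eq:layered} form a POVM, and $F_{\M_\rho}(\Delta)\ge J(\Delta)/K$ for every Hermitian $\Delta=P\Delta P$.

\emph{(ii)} Every Hermitian $Y=PYP$ has a real estimator $\hat y$ on the outcomes of $\M_\rho$ such that
\[
\hat y(\perp)=0,\qquad\sum_x\hat y(x)E_x=Y,\qquad\E_\rho[\hat y^2]\le K\langle Y^2\rangle_\rho.
\]

\emph{(iii)} Let $r\ge2$. There are finitely many traceless Hermitian $\Delta_l=P\Delta_lP$ with $J(\Delta_l)=1$, and weights $w_l\ge0$ with $\sum_lw_l=K$, such that every POVM $\M$ satisfies
\begin{align}\label{eq:budget}
\sum_lw_lF_\M(\Delta_l)\le1.
\end{align}
Consequently $\max_\M\min_\Delta F_\M(\Delta)/J(\Delta)=1/K$, where $\Delta$ ranges over the nonzero traceless directions in the support.
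\end{proposition}
\begin{proof}
See Appendix~\ref{app:fisher}.
\end{proof}

Since $\rho$ and $\nu$ are unknown, the eLCD device works in cycles of $m+m^2$ steps, where $m=\lceil h^{1/4}\rceil$.
\begin{itemize}
\item \textbf{Estimation:} For $m$ steps it collects local Clifford shadows \cite{HKP} and computes their mean $\bar\rho$. It keeps the largest eigenvalue of $\bar\rho$ and all others that exceed $m^{-1/4}$, sets the rest to zero, and normalizes the trace. This gives a state $\hat\rho$.
\item \textbf{Layered measurement:} For the next $m^2$ steps it applies $\M_{\hat\rho}$.
\end{itemize}

\subsection{Detection: Betting on the Outcomes}
Call a payoff $f\ge0$ \emph{valid} for a POVM $\{E_x\}$ if $\sum_xf(x)\Tr(E_x\sigma)\le1$ for all $\sigma\in\mathcal S_0$. In each cycle, the detector chooses a payoff $\hat f$ that maximizes $\E_{\hat\rho}[\log f]$ among the valid payoffs for $\M_{\hat\rho}$ with values in $[1/m,m]$. This is a convex program, and $f\equiv1$ is feasible.

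Let $L^t=1$ during estimation and $L^t=\hat f(X^t)$ otherwise. The alarm is raised by the Shiryaev--Roberts e-detector \cite{SRR}:
\[
M^0=0,\qquad M^t=L^t(M^{t-1}+1),\qquad T=\inf\{t:M^t\ge1/\alpha\}.
\]

\subsection{Theoretical Guarantees}

\subsubsection{False-Alarm Control}
\begin{theorem}[False-Alarm Control]\label{th:fa}
For any observables and any sequence of states in $\mathcal S_0$, eLCD satisfies $\PP[T\le t]\le\alpha t$ for all $t$, and $\E[T]\ge1/\alpha$.
\end{theorem}

\subsubsection{Efficiency}
\begin{theorem}[Efficiency]\label{th:eff}
For every state $\rho$, $\Price_{\mathrm{eLCD}}(\rho)\le\Pi(\rho)$.
\end{theorem}
Both theorems are proved in Appendix~\ref{app:ach}. A payoff that is valid for one observable $O_i$ is also valid for the whole family $O_1,\dots,O_n$. By Lemma~\ref{lem:adapt}, our delay bounds therefore hold for a family with any one of its members as the benchmark, at no first-order cost in $n$.

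\subsubsection{Optimality}
\begin{theorem}[Converse]\label{th:conv}
For every scheme $\mathsf S$ and every state $\rho$, $\Price_{\mathsf S}(\rho)\ge\Pi(\rho)$.
\end{theorem}
This includes schemes designed for the particular state $\rho$. Together with Theorem~\ref{th:eff}, it gives
\[
\min_{\mathsf S}\Price_{\mathsf S}(\rho)=\max\{2,\,1+2\|\Gamma\|\}.
\]

The converse needs more than \eqref{eq:budget}. A device can serve the possible detectors one after another in random order, and this can give a smaller expected delay than serving them all at once. The proof in Appendix~\ref{app:conv} shows that no such schedule helps at all change sizes simultaneously. At a pure state, likelihood ratios are not controlled by Fisher information, and we use the planar isoperimetric inequality in place of \eqref{eq:budget}.

\subsubsection{Changes of Arbitrary Size}
For large changes we need estimators whose range is controlled uniformly in the spectrum. These are provided by the \emph{pair measurement}, with effects
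\begin{align}\label{eq:pair}
\frac{\ket i\bra i}{2r-1},\qquad
\frac{(\ket i+\zeta\ket j)(\bra i+\bar\zeta\bra j)}{2(2r-1)}\quad(i<j\le r,\ \zeta^4=1),\qquad Q.
\end{align}
Let $\kappa(O)=\lambda_{\max}(O)/|\lambda_{\min}(O)|$.

\begin{theorem}[Arbitrary Changes]\label{th:global}
\emph{(i)} With \eqref{eq:pair} in place of \eqref{eq:layered}, eLCD still satisfies Theorem~\ref{th:fa}. For every $\rho$ of rank $r$ and every $O$ with $\lambda_{\min}(O)<0<\langle O\rangle_\rho$, its slowdown obeys
\[
R(O,\rho)\le100\,(2r-1)\big(1+\log(1+\kappa(O))\big).
\]
\emph{(ii)} Let $\rho=P/r$ with $r$ even, and let $\kappa>1$. Every scheme $\mathsf S$ satisfies
\[
\sup_{O:\ \kappa(O)=\kappa}R_{\mathsf S}(O,\rho)\ge\frac r8\max\{1,\log(\kappa/4)\}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:global}. A device may also use \eqref{eq:pair} with probability $\eta$ and \eqref{eq:layered} otherwise. By betting on only one of the two, the detector then obtains the bounds of Theorems~\ref{th:eff} and~\ref{th:global}(i) together, divided by $1-\eta$ and $\eta$ respectively.

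\section{Examples}\label{sec:ex}

\subsection{Dependence on the Spectrum}
For a pure state, $\Gamma=0$ and $\Pi=2$. The layered measurement then reduces to $\{P,Q\}$, so the device only needs to check whether the system is still in the state that it has learned.

For $r\ge2$, we have $\Gamma=\sum_{i<j}u_{ij}u_{ij}^{\mathsf T}$ with the unit vectors
\[
u_{ij}=\frac{\sqrt{p_j}\,e_i-\sqrt{p_i}\,e_j}{\sqrt{p_i+p_j}}.
\]
These are all orthogonal to $(\sqrt{p_i})_i$. Hence $\Gamma$ has trace $r(r-1)/2$ and rank at most $r-1$, so $\|\Gamma\|\ge r/2$. Also $u_{ij}u_{ij}^{\mathsf T}\preceq e_ie_i^{\mathsf T}+e_je_j^{\mathsf T}$, so $\|\Gamma\|\le r-1$. Therefore
\[
r+1\le\Pi(\rho)\le2r-1.
\]
A flat spectrum attains the lower bound. The upper bound is approached as $p_r/p_{r-1}\to0$, since then $\Gamma_{rr}\to r-1$.

In particular, every state of rank two has price $3$. In rank three, the values of $\Tr\Gamma$ and $\Tr\Gamma^2$ determine the two nonzero eigenvalues and give
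\[
\Pi(\rho)=4+\sqrt{1-\frac{8p_1p_2p_3}{(p_1+p_2)(p_1+p_3)(p_2+p_3)}}.
\]
The price is discontinuous where the rank drops, because \eqref{eq:price} lets $\delta\to0$ at a fixed state.

\subsection{Comparison with Classical Shadows}
At $\rho=I/2^d$, the joint Clifford shadow estimate of any $A\in\mathcal A_B$ has variance $2^d+1$. The growth rate of eSCD in \cite{ZSR} is then asymptotic to $\delta^2/(2(2^d+1))$, while $\Dm\sim\delta^2/2$. Since $\Pi(\rho)=2^d+1$, no adaptive device improves on this rate for all observables. At singular states the comparison is very different.

\begin{proposition}\label{prop:fixed}
Suppose that the device applies one fixed finite POVM at all times and for all $\alpha$. Let $\rho$ be a singular state under which every nonzero effect has positive probability. Then $\Price_{\mathsf S}(\rho)=\infty$, whatever detectors are used.
\end{proposition}
\begin{proof}
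See Appendix~\ref{app:fixed}.
\end{proof}

The hypothesis holds for both Clifford ensembles at almost every pure state, where eLCD pays $2$.

\section{Conclusion}
Under the false-alarm guarantee of e-detectors, the price of universality for weak changes is an explicit function of the post-change spectrum, and it is at most twice the rank. It is attained by a device that repeatedly estimates the state and applies the corresponding layered measurement.

These results are first order in $\log(1/\alpha)$ for a fixed number of qubits. The lower-order cost of our estimation stage is exponential in $d$, and the layered measurement acts jointly on the qubits of each system. We leave open the exact price for devices restricted to single-qubit measurements and for devices with quantum memory.

\appendix

\section{Proof of Proposition~\ref{prop:fisher}}\label{app:fisher}
For $a\in\mathbb R^r$, the quadratic form of $\Gamma$ at the vector $(\sqrt{p_i}\,a_i)_i$ is
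\begin{align}\label{eq:dirichlet}
\mathcal E(a)=\sum_{i<j}\frac{p_ip_j}{p_i+p_j}(a_i-a_j)^2\le\|\Gamma\|\sum_ip_ia_i^2.
\end{align}

\emph{Part (i).} Put $\beta_{ki}=\prod_{l<k}(p_l-p_i)/(p_l+p_i)$, so that $\beta_{1i}=1$ and $\beta_{r+1,i}=0$. The identity $(p_k+p_i)(p_k+p_j)-(p_k-p_i)(p_k-p_j)=2p_k(p_i+p_j)$ gives
\[
\beta_{ki}\beta_{kj}-\beta_{k+1,i}\beta_{k+1,j}=\frac{p_i+p_j}{2p_k}\,q_{ki}q_{kj}.
\]
Summing over $k$, we obtain
\begin{align}\label{eq:cauchy}
\sum_{k=1}^r\frac{q_{ki}q_{kj}}{p_k}=\frac2{p_i+p_j}.
\end{align}
The sum over $\zeta$ removes off-diagonal entries, so $\sum_{k,\zeta}E_{k,\zeta}$ is diagonal. By \eqref{eq:cauchy}, its $i$-th entry is
\[
\frac1K\sum_j\frac{2p_j}{p_i+p_j}=\frac{1+2\Gamma_{ii}}K.
\]
This is at most one because $\Gamma_{ii}\le\|\Gamma\|$. Hence \eqref{eq:layered} is a POVM.

The average of $\bar\zeta_i\zeta_j\bar\zeta_{i'}\zeta_{j'}$ over $\zeta$ is one if the multisets $\{i,i'\}$ and $\{j,j'\}$ agree, and zero otherwise. Thus
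\[
3^{-r}\sum_\zeta\bra{v_{k,\zeta}}\Delta\ket{v_{k,\zeta}}^2=\Big(\sum_iq_{ki}\Delta_{ii}\Big)^2+\sum_{i\ne j}q_{ki}q_{kj}|\Delta_{ij}|^2.
\]
Since $\bra{v_{k,\zeta}}\rho\ket{v_{k,\zeta}}=z_k$, layer $k$ contributes this quantity, divided by $Kp_k$, to $F_{\M_\rho}(\Delta)$. This also holds if $z_k=0$, because the layer then vanishes.

By \eqref{eq:cauchy}, the off-diagonal entries of $\Delta$ contribute $K^{-1}\sum_{i\neq j}2|\Delta_{ij}|^2/(p_i+p_j)$ in total. This is exactly $1/K$ times their contribution to $J(\Delta)$. Now write $\Delta_{ii}=p_ia_i$. Including the effects $E_i$, the diagonal entries contribute
\[
\frac1K\sum_{i,j}\frac{2p_ip_ja_ia_j}{p_i+p_j}+\sum_i\Big(1-\frac1K\sum_j\frac{2p_j}{p_i+p_j}\Big)p_ia_i^2
=\sum_ip_ia_i^2-\frac2K\mathcal E(a).
\]
By \eqref{eq:dirichlet}, this is at least $K^{-1}\sum_ip_ia_i^2$. The diagonal entries contribute $\sum_ip_ia_i^2$ to $J(\Delta)$, so (i) follows.

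\emph{Part (ii).} Consider the real space of Hermitian matrices on the support, with the trace inner product. Define
\[
\Phi(\Delta)=\sum_{x:\,\Tr(E_x\rho)>0}\frac{\Tr(E_x\Delta)}{\Tr(E_x\rho)}E_x,\qquad \Psi(\Delta)_{ij}=\frac{2\Delta_{ij}}{p_i+p_j}.
\]
Part (i) states that $\Phi\succeq\Psi/K\succ0$, so $\Phi^{-1}\preceq K\Psi^{-1}$. Set $\hat y(x)=\Tr(E_x\Phi^{-1}(Y))/\Tr(E_x\rho)$, and set $\hat y(x)=0$ if the denominator vanishes. Then $\sum_x\hat y(x)E_x=Y$, and
\[
\E_\rho[\hat y^2]=\Tr(Y\Phi^{-1}(Y))\le K\sum_{i,j}\frac{p_i+p_j}2|Y_{ij}|^2=K\langle Y^2\rangle_\rho.
\]

\emph{Part (iii).} Let $(\sqrt{p_i}\,a_i)_i$ be a unit top eigenvector of $\Gamma$. It is orthogonal to the null vector $(\sqrt{p_i})_i$, so $\sum_ip_ia_i=0$. Take the direction $\Delta_0=\sum_ip_ia_i\ket i\bra i$ with weight one. For each $i<j$, take the two directions
\[
\Delta_{ij}^\omega=\tfrac12\sqrt{p_i+p_j}\,\big(\omega\ket i\bra j+\bar\omega\ket j\bra i\big),\qquad\omega\in\{1,\sqrt{-1}\},
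\]
each with weight $w_{ij}=p_ip_j(a_i-a_j)^2/(p_i+p_j)$. All these directions are traceless and have $J=1$. The weights sum to $1+2\mathcal E(a)=K$.

Given $\M$, split each $PE_xP$ into nonzero terms $\ket v\bra v$ of rank one. By Cauchy--Schwarz this does not decrease $F_\M$, so it suffices to treat the refined measurement. Put
\[
G_{ij}=\sum_v\frac{|v_i|^2|v_j|^2}{\bra v\rho\ket v}.
\]
Since $\sum_v\ket v\bra v=P$, we have $\sum_jG_{ij}p_j=1$ for every $i$. Therefore
\[
F_\M(\Delta_0)=\sum_{i,j}G_{ij}p_ip_ja_ia_j=1-\sum_{i<j}G_{ij}p_ip_j(a_i-a_j)^2.
\]
On the other hand, $\sum_\omega F_\M(\Delta^\omega_{ij})=(p_i+p_j)G_{ij}$. Multiplying by $w_{ij}$ and adding, the terms in $G$ cancel, and the weighted sum equals one. This proves \eqref{eq:budget}. It follows that some $\Delta_l$ has $F_\M(\Delta_l)\le1/K$, which together with (i) gives the last claim. \qed

\section{Proofs of Theorems~\ref{th:fa} and~\ref{th:eff}}\label{app:ach}

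\begin{proof}[Proof of Theorem~\ref{th:fa}]
Validity gives $\E[L^t\mid H^{t-1}]\le1$, so $M^t-t$ is a supermartingale. Optional stopping yields
\[
\PP[T\le t]\le\alpha\,\E[M^{T\wedge t}]\le\alpha\,\E[T\wedge t]\le\alpha t.
\]
If $\E[T]<\infty$, letting $t\to\infty$ gives $1\le\alpha\E[T]$.
\end{proof}

For a POVM $\M$, let $D(\M,\rho)$ be the supremum of $\E_\rho[\log f]$ over valid payoffs. The next lemma shows that learning $\rho$ costs nothing to first order.

\begin{lemma}\label{lem:adapt}
Let $0<D<\infty$, and suppose that $D(\M_\rho,\rho)\ge D$ for every ordered eigenbasis of $\rho$. Then eLCD satisfies $\limsup_{\alpha\to0}\tau(\rho)/h\le1/D$. The same holds for the pair measurement and for mixtures of the two measurements.
\end{lemma}
\begin{proof}
Consider a cycle that starts at or after time $\nu$. A local Clifford shadow is unbiased and has squared Frobenius norm $5^d$. Hence the event $\mathcal G=\{\|\bar\rho-\rho\|_2\le m^{-1/3}\}$ has probability at least $1-5^dm^{-1/3}$. On $\mathcal G$ and for large $m$, Weyl's inequality shows that $\hat\rho$ has rank $r$ and that $\|\hat\rho-\rho\|_1=O(m^{-1/3})$. Consequently, for every POVM and every $f$ with values in $[1/m,m]$,
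\begin{align}\label{eq:plugin}
\big|\E_{\hat\rho}[\log f]-\E_\rho[\log f]\big|=O(m^{-1/3}\log m).
\end{align}

We claim that, given the estimation data, $\E_\rho[\log\hat f]\ge D-o(1)$ uniformly on $\mathcal G$. Otherwise there are $\varepsilon>0$ and a sequence of estimates, with $m\to\infty$, for which this value is at most $D-\varepsilon$. Along a subsequence, their eigenvectors converge to an ordered eigenbasis of $\rho$. At fixed rank, the effects are continuous in the eigenvalues and eigenvectors, so they converge to the effects of the corresponding $\M_\rho$.

Choose $f$ valid for this limit with $\E_\rho[\log f]>D-\varepsilon/2$. After mixing $f$ slightly with the constant one, we may assume that $f>0$. For some $\eta_m\to0$, the payoff $f/(1+\eta_m)$ is valid for $\M_{\hat\rho}$, and it eventually takes values in $[1/m,m]$. The optimality of $\hat f$ and \eqref{eq:plugin} now give a contradiction, which proves the claim.

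Let $V_1,V_2,\dots$ be the sums of $\log L^t$ over the successive cycles that start at or after $\nu$. They are i.i.d.\ and independent of $H^{\nu-1}$, and $|V_1|\le m^2\log m$. Since $\PP[\mathcal G^c]\log m\to0$, the claim gives $\E[V_1]\ge m^2(D-o(1))$.

Let $N$ be the first index with $V_1+\dots+V_N\ge h$. Because $M^t\ge\prod_{s=j}^tL^s$ for every $j\le t$, we have $(T-\nu+1)_+\le(m+m^2)(N+1)$. By Wald's identity,
\[
\tau(\rho)\le(m+m^2)\Big(1+\frac{h+m^2\log m}{m^2(D-o(1))}\Big)=(1+o(1))\frac hD.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:matched}
Uniformly over $A\in\mathcal A_B$, we have $\Dm(A+\delta I,\rho)=\delta^2/2+O(\delta^3)$ as $\delta\downarrow0$.
\end{lemma}
\begin{proof}
Taking the mean of $(\lambda_{\max}(A)I-A)(A-\lambda_{\min}(A)I)\succeq0$ gives $\lambda_{\min}(A)\le-1/B$. For $\delta\le1/(2B)$, the bets in \eqref{eq:Dmat} therefore satisfy $\lambda\le2B$, and the spectrum of $\lambda(A+\delta I)$ lies in $[-1,2B^2+1]$. On this interval, $\log(1+u)\le u-c_Bu^2$ for some $c_B>0$. A maximizer has nonnegative value, so it satisfies $\lambda\le\delta/c_B$. For $\lambda=O(\delta)$, the objective is $\lambda\delta-\lambda^2/2+O(\delta^3)$, and $\lambda=\delta$ is admissible for small $\delta$.
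\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:eff}]
Let $O=A+\delta I$ with $A\in\mathcal A_B$, and put $Y_0=PAP$ and $Y_1=PAQAP$. Then
\[
\langle Y_0\rangle_\rho=0,\qquad\langle Y_0^2\rangle_\rho+\langle Y_1\rangle_\rho=1.
\]
Let $\lambda=\delta/\Pi(\rho)$ and $c=1-\lambda B$, which is positive for small $\delta$. We have $Q(I+\lambda O)Q\succeq cQ$. In block form with respect to $P$ and $Q$, it follows that
\[
I+\lambda O-\Big((1+\lambda\delta)P+\lambda Y_0-\frac{\lambda^2}cY_1\Big)\succeq
\begin{pmatrix}\lambda^2Y_1/c&\lambda PAQ\\ \lambda QAP&cQ\end{pmatrix}\succeq0.
\]
Using the estimators of Proposition~\ref{prop:fisher}(ii), define $f(\perp)=0$ and, on all other outcomes,
\[
f=1+\lambda\delta+\lambda\hat y_0-\lambda^2\hat y_1/c.
\]
The outcome probabilities under $\rho$ depend only on its spectrum. The second-moment bound therefore bounds $\hat y_0$ and $\hat y_1$ uniformly over $A\in\mathcal A_B$ and over eigenbases. In particular, $f\ge0$ for small $\delta$. Moreover $\sum_xf(x)E_x\preceq I+\lambda O$, so $f$ is valid.

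The outcome $\perp$ has probability zero under $\rho$. Expanding the logarithm gives
\begin{align*}
\E_\rho[\log f]&=\lambda\delta-\lambda^2\langle Y_1\rangle_\rho-\frac{\lambda^2}2\E_\rho[\hat y_0^2]+O(\delta^3)\\
&\ge\lambda\delta-\frac{\lambda^2}2\big(2\langle Y_1\rangle_\rho+K\langle Y_0^2\rangle_\rho\big)-O(\delta^3)
\ \ge\ \frac{\delta^2}{2\Pi(\rho)}-O(\delta^3).
\end{align*}
Lemmas~\ref{lem:adapt} and~\ref{lem:matched} now give $R_{\mathrm{eLCD}}(A+\delta I,\rho)\le\Pi(\rho)+O(\delta)$ uniformly over $\mathcal A_B$.
\end{proof}

\section{Proof of Theorem~\ref{th:conv}}\label{app:conv}
By universality, the record has the same law under $\PP_\rho$ for all detectors. Let $E^s=E^s_{X^s}$ be the effect observed at time $s$. For a state $\sigma$, define
\[
Z^t_\sigma=\prod_{s\le t}\frac{\Tr(E^s\sigma)}{\Tr(E^s\rho)}.
\]
Fix $\varepsilon\in(0,1/2)$ and put $b=(1-\varepsilon)h$. If $\sigma$ lies in the pre-change set of a detector $T$, then
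\begin{align}\label{eq:com0}
\E_\rho[Z^t_\sigma\mathbf 1\{T\le t\}]\le\PP_\sigma[T\le t]\le\alpha t.
\end{align}
Markov's inequality then gives
\begin{align}\label{eq:com}
\PP_\rho[T>t]\ge\PP_\rho[Z_\sigma^t>e^{-b}]-t\alpha^\varepsilon.
\end{align}
The error terms $t\alpha^\varepsilon$ sum to $o(1)$ over any range $t=O(h)$.

Suppose that $\Price_{\mathsf S}(\rho)<c<\infty$. We show that $c\ge K$ if $r\ge2$, and that $c\ge2$ if $r=1$. This suffices, because $K\ge3$ for $r\ge2$ and $K=1$ for $r=1$.

\subsection{Mixed States}
Take $\Delta_l$ and $w_l$ from Proposition~\ref{prop:fisher}(iii). Let $A_l=\Psi(\Delta_l)$, extended by zero on the kernel of $\rho$. Then
\[
\langle A_l\rangle_\rho=\Tr\Delta_l=0,\qquad\langle A_l^2\rangle_\rho=\Tr(A_l\Delta_l)=J(\Delta_l)=1.
\]
For small $\delta$, the matrix $\sigma=\rho-\delta\Delta_l$ is a state with $\langle A_l+\delta I\rangle_\sigma=0$. Let $T_{l,\delta}$ be the detector for $A_l+\delta I$. By Lemma~\ref{lem:matched}, for all $l$ and all small $\delta$,
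\begin{align}\label{eq:assume}
\limsup_{\alpha\to0}\E_\rho[T_{l,\delta}]/h\le2c/\delta^2.
\end{align}

\emph{One scale.} Let $S_l^t=\sum_{s\le t}F_{\M^s}(\Delta_l)$. This process does not depend on $\delta$, and \eqref{eq:budget} gives $\sum_lw_lS^t_l\le t$ on every path.

The variables $\xi^s=\Tr(E^s\Delta_l)/\Tr(E^s\rho)$ are bounded by $\|\Delta_l\|/p_r$. Given $H^{s-1}$, they have mean zero and second moment $F_{\M^s}(\Delta_l)$. For all small $\delta$,
\[
-\log Z^t_\sigma=-\sum_{s\le t}\log(1-\delta\xi^s)\le\sum_{s\le t}\Big(\delta\xi^s+\frac{1+\varepsilon}2(\delta\xi^s)^2\Big)=\frac{1+\varepsilon}2\delta^2S^t_l+N^t,
\]
where $N^t$ is a martingale with bounded increments. For fixed $C$, Chebyshev's inequality gives $\PP_\rho[N^t\ge\varepsilon h]=O(1/h)$ uniformly over $t\le Ch$.

Put $\gamma=2(1-2\varepsilon)/((1+\varepsilon)\delta^2)$. If $S_l^t<\gamma h$ and $N^t<\varepsilon h$, then $Z^t_\sigma>e^{-b}$. Define
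\[
g_l(\gamma)=\frac1h\sum_{1\le t\le Ch}\PP_\rho[S^t_l<\gamma h]\le C.
\]
Summing \eqref{eq:com} over $t$ and using \eqref{eq:assume}, we find $\gamma_0>0$, independent of $C$, such that
\[
\limsup_{\alpha\to0}g_l(\gamma)\le c'\gamma\quad\text{for all }\gamma\ge\gamma_0,\qquad\text{where }c'=\frac{1+\varepsilon}{1-2\varepsilon}\,c.
\]

\emph{All scales.} Take $C>\gamma_0$. Apply the reverse Fatou lemma on $[\gamma_0,C]$, and use $g_l\le C$ on $[C,\infty)$. This gives
\[
\limsup_{\alpha\to0}\int_{\gamma_0}^\infty g_l(\gamma)\frac{d\gamma}{\gamma^2}\le c'\log(C/\gamma_0)+1.
\]
The integral can also be evaluated directly:
\[
\int_{\gamma_0}^\infty g_l(\gamma)\frac{d\gamma}{\gamma^2}=\sum_{1\le t\le Ch}\E_\rho\Big[\frac1{\max\{\gamma_0h,S_l^t\}}\Big]\ge\sum_{1\le t\le Ch}\E_\rho\Big[\frac1{\gamma_0h+S_l^t}\Big].
\]
Average over $l$ with weights $w_l/K$. By Jensen's inequality, the result is at least $\sum_{1\le t\le Ch}(\gamma_0h+t/K)^{-1}$. Letting $\alpha\to0$, we obtain
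\[
K\log\Big(1+\frac C{K\gamma_0}\Big)\le c'\log(C/\gamma_0)+1.
\]
Letting $C\to\infty$ and then $\varepsilon\to0$ gives $K\le c$.

\subsection{Pure States}
Write $\rho=\ket0\bra0$ and fix a unit vector $\ket1$ orthogonal to $\ket0$. For $y\in\mathbb C$, let $\sigma_y$ be the pure state along $\ket0-y\ket1$.

\emph{The detectors.} The observable $A_\varphi=e^{-\mathrm i\varphi}\ket0\bra1+e^{\mathrm i\varphi}\ket1\bra0$ belongs to $\mathcal A_1$. For $\varphi=\arg y$ and $\delta=2|y|/(1+|y|^2)$, we have $\langle A_\varphi+\delta I\rangle_{\sigma_y}=0$. Let $T_y$ be the detector for this observable. By Lemma~\ref{lem:matched}, there is $\theta>0$ such that
\begin{align}\label{eq:assume2}
\limsup_{\alpha\to0}\E_\rho[T_y]/h\le\frac c{2|y|^2}\qquad\text{for }0<|y|\le\theta.
\end{align}

Two further detectors handle large $|y|$. The observables $A^\pm=\pm A_0-\ket1\bra1$ belong to $\mathcal A_2$, and
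\[
\langle A^\pm\rangle_{\sigma_y}=\frac{\mp2\operatorname{Re}y-|y|^2}{1+|y|^2}.
\]
Put $\delta_*=\theta^2/(1+\theta^2)$, and let $T_*$ be the later of the two alarm times for $A^\pm+\delta_*I$. For $|y|\ge\theta$, the state $\sigma_y$ lies in at least one of the two pre-change sets, so \eqref{eq:com0} holds for $\sigma_y$ and $T_*$. After decreasing $\theta$ if necessary, finiteness of the price gives a constant $c_*$ with $\E_\rho[T_*]\le c_*h$ for all small $\alpha$.

\emph{An area bound.} Define
\[
\widetilde Z^t(y)=e^{-t|y|^2}\prod_{s\le t}\frac{\big\|(E^s)^{1/2}(\ket0-y\ket1)\big\|^2}{\bra0E^s\ket0},\qquad\Omega_t=\{y:\widetilde Z^t(y)>e^{-b}\}.
\]
Since $(1+|y|^2)e^{-|y|^2}\le1$, for $t\ge1$ we have
\begin{align}\label{eq:tilde}
\widetilde Z^t(y)\le(1+|y|^2)e^{-|y|^2}Z^t_{\sigma_y}\le Z^t_{\sigma_y}.
\end{align}
We claim that, on every path, the area of $\Omega_t$ satisfies
\begin{align}\label{eq:area}
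|\Omega_t|\ge\pi b/t.
\end{align}

The set $\Omega_t$ is open and bounded. The function $u=b+\log\widetilde Z^t$ is smooth near its closure, and $u(0)=b$. The logarithm of the norm of a holomorphic vector-valued function is subharmonic, so $\nabla^2u\ge-4t$. Let $\ell\in(0,b)$ be a regular value of $u$, and let $a>0$ be the area of $\{u>\ell\}$. The isoperimetric inequality, Cauchy--Schwarz and the divergence theorem give
\[
4\pi a\le\Big(\int_{\{u=\ell\}}1\Big)^2\le\int_{\{u=\ell\}}|\nabla u|\int_{\{u=\ell\}}\frac1{|\nabla u|}\le4ta\int_{\{u=\ell\}}\frac1{|\nabla u|},
\]
where the integrals are with respect to arc length. By Sard's theorem, the last integral is therefore at least $\pi/t$ for almost every $\ell\in(0,b)$. The coarea formula yields \eqref{eq:area}.

\emph{All scales.} Let $\mathbb D=\{|y|\le\theta\}$. By Markov's inequality, \eqref{eq:com0} and \eqref{eq:tilde},
\[
\E_\rho\big[|\Omega_t\setminus\mathbb D|\,\mathbf 1\{T_*\le t\}\big]\le e^b\alpha t\int_{\mathbb C}(1+|y|^2)e^{-|y|^2}d^2y=2\pi t\alpha^\varepsilon.
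\]
Combining this with \eqref{eq:area} and $\PP_\rho[T_*>t]\le c_*h/t$, we obtain
\[
\E_\rho|\Omega_t\cap\mathbb D|\ge\frac{\pi b}t\Big(1-\frac{c_*h}t\Big)-2\pi t\alpha^\varepsilon.
\]
For $C>\max\{1,\theta^{-2}\}$, define $g(y)=h^{-1}\sum_{h\le t\le Ch}\PP_\rho[y\in\Omega_t]$, which is at most $C$. Summing the last display over $t$ gives
\[
\liminf_{\alpha\to0}\int_{\mathbb D}g\ge\pi(1-\varepsilon)(\log C-c_*).
\]
On the other hand, \eqref{eq:com}, \eqref{eq:assume2} and \eqref{eq:tilde} give $\limsup_{\alpha\to0}g(y)\le c/(2|y|^2)$ on $\mathbb D\setminus\{0\}$. Use $g\le C$ where $|y|^2\le1/C$, and the reverse Fatou lemma elsewhere. Then
\[
\limsup_{\alpha\to0}\int_{\mathbb D}g\le\pi+\frac{\pi c}2\log(C\theta^2).
\]
Letting $C\to\infty$ and then $\varepsilon\to0$ gives $c\ge2$. \qed

\section{Proof of Theorem~\ref{th:global}}\label{app:global}

\subsection{Upper Bound}
The proof of Theorem~\ref{th:fa} does not depend on the POVM. Put $k=2r-1$ and $\Lambda=1+\log(1+\kappa(O))$. By Lemma~\ref{lem:adapt}, it suffices to find a valid payoff for \eqref{eq:pair} with $\E_\rho[\log f]\ge\Dm(O,\rho)/(100k\Lambda)$.

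\emph{Step 1: Bounding the observable.} Let $\lambda$ attain the maximum in \eqref{eq:Dmat}, and let $U$ be the outcome of measuring $\lambda O$ in the state $\rho$. Almost surely $-1<U\le\kappa(O)$. Decreasing $\lambda$ cannot improve the objective, so $\mu_0=\E[U/(1+U)]\ge0$. Define
\[
\chi(u)=\frac{2u}{2+u},\qquad\phi(u)=\log(1+u)-\frac u{1+u},\qquad\psi(u)=\chi(u)-\frac u{1+u}=\frac{u^2}{(1+u)(2+u)}.
\]
We claim that $\phi\le\Lambda\psi$ on $(-1,\kappa(O)]$. With $z=1+u$, we have $\phi-\psi=\log z-2(z-1)/(z+1)$, which is nonpositive for $z\le1$. For $z>1$, the inequality $\phi-\psi\le\psi\log z$ is equivalent to $\log z\le2z(z-1)/(3z-1)$. This follows from $\log z\le(z-1)/\sqrt z$ and $3z\le2z^{3/2}+1$, which proves the claim.

Let $Y=\chi(\lambda O)$ and $\mu=\langle Y\rangle_\rho=\mu_0+\E[\psi(U)]$. Note that $\Dm(O,\rho)=\mu_0+\E[\phi(U)]$, that $\chi(u)\le u$, and that $\chi^2\le4\psi$. Hence
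\[
Y\preceq\lambda O,\qquad\|Y\|\le2,\qquad\langle Y^2\rangle_\rho\le4\mu,\qquad\Dm(O,\rho)\le\Lambda\mu.
\]

\emph{Step 2: Compressing to the support.} Let $Y'=PYP-\frac18PYQYP$. Since $QYQ+10Q\succeq8Q$, the block-matrix argument in the proof of Theorem~\ref{th:eff} gives $Y'-10Q\preceq Y$. We also have $Y'\rho^{1/2}=(P-\frac18PYQ)Y\rho^{1/2}$. It follows that
\[
\|Y'\|\le\tfrac52,\qquad\langle Y'\rangle_\rho\ge\mu/2,\qquad\langle Y'^2\rangle_\rho\le(\tfrac54)^2\cdot4\mu=\tfrac{25}4\mu.
\]

\emph{Step 3: Betting.} On the outcomes of \eqref{eq:pair}, define $\hat y(i)=kY'_{ii}$ and $\hat y(i,j,\zeta)=k\operatorname{Re}(\zeta Y'_{ij})$, and let $\hat y=-10$ on the outcome with effect $Q$. Summing over the four values of $\zeta$ shows that
\[
\sum_x\hat y(x)E_x=Y'-10Q,\qquad\E_\rho[\hat y^2]=k\langle Y'^2\rangle_\rho.
\]
The payoff $f=1+\hat y/(25k)$ takes values in $[1/2,3/2]$. It is valid because $Y'-10Q\preceq\lambda O$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
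\[
\E_\rho[\log f]\ge\frac\mu{50k}-\frac\mu{100k}\ge\frac{\Dm(O,\rho)}{100k\Lambda}.
\]

\subsection{Lower Bound}
Put $\theta=(\kappa-1)/(\kappa+1)$. Let $W$ be uniformly distributed over the Hermitian matrices with $W^2=P$ and $\Tr W=0$, independently of the record. The observable $O_W=W+\theta I$ satisfies
\[
\kappa(O_W)=\kappa,\qquad\Dm(O_W,\rho)=-\tfrac12\log(1-\theta^2).
\]
Its pre-change set contains the state $(P-\theta W)/r$. In the notation of Appendix~\ref{app:conv}, the likelihood ratio of this state is $Z^t_W=\prod_{s\le t}(1-\theta\xi^s)$, where $\xi^s=\Tr(E^sW)/\Tr(E^sP)$.

For a unit vector $v$ in the support, $(1+\bra vW\ket v)/2$ has the law $\mathrm{Beta}(r/2,r/2)$. Hence
\[
\E_W\big[-\log(1-\bra vW\ket v^2)\big]=2\Big(\sum_{j=r/2}^{r-1}\frac1j-\log2\Big)\le\frac2r.
\]
Each $\xi^s$ is a convex combination of such quantities $\bra vW\ket v$. The function $-\log(1-\xi^2)$ is convex, and $-\log(1-\theta^2\xi^2)\le-\theta^2\log(1-\xi^2)$. Therefore, for every record, the nonnegative variable $-\log(Z^t_WZ^t_{-W})$ has mean at most $2t\theta^2/r$ over $W$.

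If this variable is less than $2b$, then one of $Z^t_{\pm W}$ exceeds $e^{-b}$. Markov's inequality and the symmetry $W\mapsto-W$ give
\[
\E_W\,\PP_\rho[Z_W^t>e^{-b}]\ge\frac12\Big(1-\frac{t\theta^2}{rb}\Big).
\]
The bounded function $g(W)=h^{-1}\sum_{1\le t\le rb/\theta^2}\PP_\rho[Z^t_W>e^{-b}]$ thus has mean at least $(1-\varepsilon)r/(4\theta^2)-o(1)$. By the reverse Fatou lemma, some $W$ has $\limsup_{\alpha\to0}g(W)\ge(1-\varepsilon)r/(4\theta^2)$. Applying \eqref{eq:com} and letting $\varepsilon\to0$, we conclude that
\[
\sup_WR_{\mathsf S}(O_W,\rho)\ge\frac r8\cdot\frac{-\log(1-\theta^2)}{\theta^2}\ge\frac r8\max\{1,\log(\kappa/4)\},
\]
where the last step uses $1-\theta^2\le4/\kappa$. \qed

\section{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}
Let $\ket1$ be a top eigenvector of $\rho$, and let $\ket w$ be a unit vector in its kernel. For $\beta\ge1$, the observable
\[
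A=p_1^{-1/2}\big(\ket1\bra w+\ket w\bra1\big)-\beta\ket w\bra w
\]
belongs to $\mathcal A_B$ with $B=\beta+p_1^{-1/2}$. With $\eta=\delta/\beta$, the state $\sigma=(1-\eta)\rho+\eta\ket w\bra w$ lies in the pre-change set of $A+\delta I$.

All nonzero effects have positive probability under $\rho$. For small $\eta$, the process $-\log Z_\sigma^t$ is therefore a random walk with bounded steps and drift at most $C\eta^2$, where $C>0$ depends only on $\rho$ and the POVM. By Chebyshev's inequality and \eqref{eq:com}, $\PP_\rho[T>t]\to1$ at $t=\lfloor(1-2\varepsilon)h/(C\eta^2)\rfloor$. Letting $\varepsilon\to0$ and using Lemma~\ref{lem:matched}, we obtain $\Price_{\mathsf S}(\rho)\ge\beta^2/(2C)$. Since $\beta$ is arbitrary, the price is infinite. \qed

\end{document}
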